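# Limits of Improving Bandit Algorithms with Confounded and Selection Biased Offline Data: A Computational Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Wu (2023) accelerate bandit algorithms with causal bounds computed from confounded and selection biased data. When recovery fails, their procedure falls back on the interval $[0,1]$, and they leave a tighter replacement to future work. We show that in the worst case no efficient method can supply one. On a fixed graph with four observed variables, it is NP-hard to distinguish data that determine a causal effect to within $\varepsilon$ from data compatible with effects both below $\varepsilon$ and above $1-\varepsilon$. The barrier extends to online learning. With sharp bounds, their UCB-PCB algorithm has regret at most $1$ on a class of models where every polynomial-time learner has worst-case regret $\Omega(\sqrt{KT})$, unless NP = RP. This is the rate obtained by discarding the offline data. We also determine the best polynomial-time accuracy at every selection strength, up to a constant factor. Finally, we show that deleting one edge permits an approximation scheme whose exponent is optimal up to a constant factor.

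## 1 Introduction

Logged data are a natural resource for a bandit agent, but they are often biased in two ways. The logging policy may depend on variables that also affect the reward, and only some interactions may be recorded. The mean reward of an arm is then usually not identified. Huang and Wu (2023) proposed to bound it instead, and to clip the agent's confidence bounds with the result. In their UCB-PCB algorithm, an arm whose causal upper bound lies below the optimal mean reward contributes no logarithmic regret.

The benefit therefore depends on how tight the bounds are. Their RC* procedure returns $[0,1]$ for each factor it cannot recover, and their substitute interventions take a minimum and a maximum over larger, recoverable interventions. One might hope to replace these steps with sharp bounds. Failing that, one might hope for a learner that uses the offline distribution directly.

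We prove that both routes meet a computational barrier. It appears on a graph obtained by adding one edge to five nodes of Huang and Wu's own example. On this graph, either bias alone is handled by a closed formula.

Our contributions have three parts:

1. We prove that the trivial bound cannot be improved efficiently in the worst case, even when the sharp bound is nearly a point (Theorem 1).
2. We locate the boundary of this hardness. If selection probabilities differ by a factor of at most $\Gamma$, the best polynomial-time accuracy is $\Theta((1-1/\Gamma)^2)$ (Theorem 2). Without the added edge, accuracy $\varepsilon$ takes time $|Q|^{\Theta(1/\varepsilon)}$, where $|Q|$ is the input size (Theorem 3).
3. We prove that no polynomial-time learner gains more than a constant factor in worst-case regret from the offline data, even on models where sharp bounds eliminate every suboptimal arm (Theorem 4).

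Each lower bound rests on a standard complexity assumption, stated with the result. All four theorems are proved in the Appendix.

## 2 Background

We use structural causal models and the $do$-operator (Pearl 2009).

**Confounding Bias** comes from a common cause $Z$ of the arm $X$ and the reward $Y$. If $Z$ satisfies the backdoor criterion, then $P(y\mid do(x))=\sum_zP(z)P(y\mid z,x)$.

**Sample Selection Bias** is represented by a binary node $S$. A record is logged only if $S=1$, so the log follows $P(\cdot\mid S=1)$.

**Hardness of Approximation.** In the *coloring game* of a graph, a verifier picks a uniform edge and a uniform endpoint of it. The first prover receives the edge and gives its endpoints two distinct colors out of three. The second prover receives the endpoint and gives it a color. They win if their answers agree.

In the $d$-fold game, the first prover receives a tuple $u$ of $d$ independent edges and returns one of $R=6^d$ *labels*. The second receives the tuple $v$ of chosen endpoints and returns one of $3^d$ answers. A label $\ell$ wins only with one answer, denoted $p_{uv}(\ell)$. The *value* of the game is the best winning probability.

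**Fact 1** (Petrank 1994, combined with Raz 1998). For every $\eta>0$ there are an integer $d$ and a polynomial-time map from Boolean formulas $\varphi$ to graphs with the following property. If $\varphi$ is satisfiable, the graph is 3-colorable. Otherwise its $d$-fold coloring game has value at most $\eta$.

**Fact 2** (Valiant and Vazirani 1986). Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one. Then NP = RP.

**Fact 3** (see Håstad 2001). For some $c_0>0$, it is NP-hard to estimate the largest fraction of edges in a cut of a graph to within additive error $c_0$.

**Fact 4.** If a graph has adjacency matrix $A$ and clique number $\omega$, the maximum of $u^\top Au$ over probability vectors $u$ is $1-1/\omega$ (Motzkin and Straus 1965). Under the Gap Exponential Time Hypothesis (Gap-ETH), no algorithm distinguishes $\omega\ge2k$ from $\omega\le k$ on $m$-vertex graphs in time $f(k)m^{o(k)}$, for any computable $f$ (Chalermsook et al. 2017).

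## 3 Related Works

**Causal Bounds under Confounding and Selection Biases.** Bareinboim, Tian and Pearl (2014) studied exact recovery under selection. Aronow and Lee (2013) bounded a population mean under bounded selection probabilities, which requires optimizing a single ratio. Duarte et al. (2024) compute general sharp bounds by polynomial programming, and Zaffalon et al. (2022) approximate them from the inside under selection. Chen and Mooij (2026) list sharp bounds under selection, for ancestral graphs, as an open direction.

The closest hardness result we know is that of Zaffalon et al. (2024), who show that computing causal bounds is NP-hard on polytrees. There the graph grows with the input. Our graph is fixed, the full offline table is given, and the inapproximability gap is essentially the whole range of the reward.

**Offline Data in Bandit Learning.** Zhang and Bareinboim (2017), Sharma et al. (2020), Gong, You and Zhang (2023), and Huang and Wu (2023) analyze regret in terms of given bounds. We ask how much of this benefit survives when the bounds must be computed in polynomial time. Kosoy and Pathak (2026) derive hardness of learning in robust bandits from hardness of planning. In our setting planning is easy and $O(\sqrt{KT})$ regret is always available, so a different reduction is needed.

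**Sums of Ratios.** Our objective resembles the revenue of a mixture of logit models, for which Désir, Goyal and Zhang (2022) proved multiplicative hardness of assortment selection. It is also related to ordering constraints, which Guruswami et al. (2011) showed to be approximation resistant by reduction from unique games. We need a two-sided additive gap whose witnesses stay hidden from online samples, and we obtain it directly from Fact 1. The pattern of shared randomness, independent noise and list decoding follows Håstad (2001) and Feldman et al. (2012). Other borrowed ideas are credited where they are used.

## 4 Problem Framework

The variables are a confounder $Z$, an arm $X$ with $K$ values, an intermediate variable $I$, and a binary reward $Y$. All domains are finite. The graph $\mathcal G$ has edges

$$Z\to X\to I\to Y,\qquad Z\to Y,\qquad Z\to I,\qquad I\to S.$$

Let $\mathcal G^-$ be $\mathcal G$ without $Z\to I$. It is the subgraph of Figure 2 of Huang and Wu (2023) induced by their nodes $U_1,X_1,I_1,Y,S$.

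The input is the exact offline law $Q=P(\cdot\mid S=1)$, given as a rational table of bit length $|Q|$. We require $Q(z,x,i)>0$ everywhere and write $r(z,i)=Q(Y=1\mid z,i)$.

**Lemma 1.** On either graph, the population laws compatible with $Q$ are exactly $P_w(z,x,i,y)\propto w_i\,Q(z,x,i,y)$, for positive weight vectors $w$. The mean reward of arm $x$ is

$$\mu_x(w)=\sum_zP_w(z)\,\frac{\sum_iw_i\,Q(z,x,i)\,r(z,i)}{\sum_iw_i\,Q(z,x,i)}.\tag{1}$$

*Proof.* Let $s(i)=P(S=1\mid i)$. Then $Q\propto s(i)P$, so $P=P_w$ for $w_i=1/s(i)$.

Conversely, reweighting by a function of $I$ preserves $Y\perp X\mid Z,I$. It also preserves $I\perp Z\mid X$ when that holds. Hence every $P_w$ factorizes according to the graph, and the selection rule $s(i)=\min_jw_j/w_i$ turns it into $Q$. Equation (1) is the backdoor formula. ∎

The *sharp bounds* are $L_x=\inf_w\mu_x(w)$ and $U_x=\sup_w\mu_x(w)$. A procedure is *valid* if its output $[\hat L_x,\hat U_x]$ always contains $[L_x,U_x]$. Its *excess* is $\max\{\hat U_x-U_x,\;L_x-\hat L_x\}$.

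Each bias alone is easy. Without selection, $w$ is constant and (1) identifies the reward. If $Z$ is constant, the sharp bounds are $\min_ir(z,i)$ and $\max_ir(z,i)$, which a substitute intervention on $I$ provides.

In each of $T$ online rounds, the agent pulls an arm $x$ and then observes $(Z,I,Y)\sim P(\cdot\mid do(x))$, without selection. Its regret is $\mathbb E\sum_t(\max_x\mu_x-\mu_{x_t})$. This is the non-contextual setting of UCB-PCB. It is also a special case of the contextual setting in which the context omits a confounder. If $Z$ itself is the context, the minimum and maximum over $i$ are again sharp.

## 5 Limits of Causal Bounds under Confounding and Selection Biases

### 5.1 Bounding under General Selection

**Theorem 1.** Fix rationals $\tau,\varepsilon\in(0,1)$. There are a constant $c>0$ and a polynomial-time map from formulas $\varphi$ to offline laws $Q$ on $\mathcal G$, with $X\in\{0,1\}$, such that:

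1. If $\varphi$ is unsatisfiable, then $\tau-\varepsilon\le L_1\le U_1\le\tau+\varepsilon$.
2. If $\varphi$ is satisfiable, one compatible model has $\mu_1\le\varepsilon$ and another has $\mu_1\ge1-\varepsilon$.

The two models in part 2 satisfy $P(z)=Q(z)$, $P(x\mid z)\ge c$ and $P(S=1\mid i)\ge c$ for all $z,x,i$. For every $\varphi$, so does the model without selection.

**Corollary 1.** Unless P = NP, every valid polynomial-time procedure outputs an interval containing $[\varepsilon,1-\varepsilon]$ on some input whose sharp bounds lie within $\varepsilon$ of $\tau$.

*Proof.* Validity forces such an output whenever $\varphi$ is satisfiable. If it never occurred for unsatisfiable $\varphi$, the procedure would decide satisfiability. ∎

On a fixed graph, the bounds of Huang and Wu take polynomial time. Corollary 1 therefore covers every valid polynomial-time replacement for their fallback. It still applies if the procedure is given the unbiased law of $Z$ and the constant $c$.

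Three remarks clarify the source of the difficulty.

- **It is not statistical.** Every cell $Q(z,x,i)$ of the construction is at least inverse polynomial. Polynomially many records therefore estimate all cells within a factor $1\pm\varepsilon$, and $r$ within $\varepsilon$. Such errors change (1) by $O(\varepsilon)$, uniformly in $w$.
- **It needs no hidden variables.** Adding $X\to Y$, or a hidden confounder of $I$ and $Y$, leaves (1) valid on our instances. Theorems 1 and 4 hold on those graphs too.
- **It comes from the shared weights.** Adjustment produces one ratio for each $z$, and selection forces all these ratios to use the same $w$.

### 5.2 Bounding under Limited Selection

Suppose the analyst knows that selection probabilities differ by a factor of at most $\Gamma$. Sharp bounds, validity and excess are then defined over $w\in[1,\Gamma]^m$, where $m$ is the number of values of $I$.

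**Theorem 2.** There is an absolute constant $c_1>0$ such that, for every fixed rational $\Gamma>1$, the following hold on $\mathcal G$:

1. A valid polynomial-time procedure has excess at most $12(1-1/\Gamma)^2$.
2. Unless P = NP, no valid polynomial-time procedure always has excess at most $c_1(1-1/\Gamma)^2$.

The procedure in part 1 simply linearizes (1) in $\log w$.

### 5.3 Bounding after Deleting One Edge

**Theorem 3.** On $\mathcal G^-$, valid bounds with excess at most $\varepsilon$ can be computed in time $|Q|^{O(1/\varepsilon)}$. Under Gap-ETH, this is impossible in time $f(1/\varepsilon)|Q|^{o(1/\varepsilon)}$ for any computable $f$.

The algorithm searches over limiting populations supported on $O(1/\varepsilon)$ values of $I$. It thus extends the idea of taking a minimum and a maximum over single values. It needs no lower bound on the selection probabilities.

## 6 Online Bandit Learning in Polynomial Time

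Call a model *separated* if some arm $b$ satisfies $U_a<\mu_b$ for every $a\ne b$. These are the most favorable models for prior causal bounds. Corollary 1 alone does not make them hard, because a learner need not compute valid bounds and its observations might reveal $w$. The next theorem covers all efficient learners.

**Theorem 4.** Fix $T\ge K\ge3$ and consider $K$-armed models on $\mathcal G$.

1. Given sharp bounds, UCB-PCB has regret at most $1$ on every separated model.
2. Let a randomized learner receive $Q$, observe $(Z,I,Y)$ after each pull, and run in time polynomial in $|Q|$. Unless NP = RP, its regret on some separated model is at least $\sqrt{(K-1)T}/100$.

The polynomial may depend arbitrarily on $K$ and $T$. The lower bound is tight up to a constant, since MOSS achieves $O(\sqrt{KT})$ with no offline data (Audibert and Bubeck 2009).

The proof attaches a formula to each of $K-1$ arms, and only the arm with a satisfiable formula can be good. Its population must encode a coloring, yet the reduction has to run the learner without knowing one. We use many copies of each instance and randomly permute the colors in each copy, as in the zero-knowledge protocol of Goldreich, Micali and Wigderson (1991). Only a fraction $\Theta(\sqrt{K/T})$ of the copies encode a coloring. The change of measure of Auer et al. (2002) then compares the learner's behavior with a simulation that uses no coloring at all.

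## 7 Conclusion

Confounded and selection biased data can determine the best arm while offering an efficient learner only a constant-factor gain in the worst case. In this sense, neither the trivial fallback of Huang and Wu nor the $\sqrt{KT}$ regret scale can be improved efficiently. Guarantees become possible when selection is weak or when the confounder does not directly affect the selected variable.

These are worst-case statements, and tighter bounds can still help on particular inputs. The tables in Theorem 4 also grow with $K$ and $T$, so the theorem does not describe a fixed table as $T\to\infty$. Classifying all graphs by the approximability of their sharp bounds under selection is left for future work.

# Appendix

## A Notations and the Basic Construction

We write $[n]=\{1,\dots,n\}$ and TV for total variation distance. Fix rationals $\tau,\delta\in(0,1)$ and an integer $k\ge2$ such that $\tau k$ is an integer. Choose the following constants in order:

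- $\rho=\delta/k$, and an integer $D$ with $k(1-\rho)^D\le\delta/3$;
- $d$ from Fact 1 for $\eta=\delta/(3k^2D^2)$, and $R=6^d$;
- an integer $B\ge15k^2R^2/\delta$;
- $\lambda=k/\delta$, $\Lambda=\lambda^{3B+1}$ and $W=(2kR\Lambda+1)/\delta$.

Given $\varphi$, form the game of Fact 1. Let $M$ be the number of questions $u$ for the first prover. An *item* is a tuple $i=(j,u,\ell,\sigma)$ with a tag $j\in[k]$, a question $u$, a label $\ell\in[R]$ and a sign $\sigma\in\{+1,-1\}$. Items will be the values of $I$.

A *test* $z$, which will be a value of $Z$, is drawn as follows.

1. Draw $v$, and then draw $u_1,\dots,u_k$ independently from the law of $u$ given $v$. Each $u_j$ is marginally uniform.
2. For each possible answer $g$ of the second prover, draw $\beta_g$ independently and uniformly from $[B]$.
3. Independently *boost* each pair $(j,\ell)$ with probability $\rho$. A boosted pair gets a fresh offset $b_{j\ell}$, uniform on $\{2B+1,\dots,3B\}$. Every other pair gets $b_{j\ell}=\beta_{p_{u_jv}(\ell)}$.
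4. Independently draw a uniform subset $J\subset[k]$ of size $\tau k$.

Let $\pi$ be the law of $z$. Its support has polynomial size, and its nonzero probabilities are at least inverse polynomial.

The item $(j,u,\ell,\sigma)$ is *active* in $z$ if $u=u_j$. Define an affinity $q$ and a reward $r$ by

$$\big(q(z,i),\,r(z,i)\big)=\begin{cases}\big(\lambda^{\,b_{j\ell}+\sigma\mathbf 1[j\in J]},\ \mathbf 1[j\in J]\big)&\text{if $i$ is active},\\ (\xi,\ \tau)&\text{otherwise}.\end{cases}$$

Active affinities lie in $[1,\Lambda]$. We allow *extra* items that are never active. With $m$ items in total, $\xi$ may be any number in $(0,1/(3Wm)]$.

Given weights $w$ and a test $z$, the *weighted draw* picks item $i$ with probability proportional to $w_iq(z,i)$. Let $F(w)$ be its expected reward when $z\sim\pi$.

**Lemma 2.** If $\varphi$ is unsatisfiable, then $|F(w)-\tau|\le\delta$ for every positive $w$.

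*Proof.* Let $E_i$ be independent standard exponential variables. The maximizer of $w_iq(z,i)/E_i$ has the law of the weighted draw. Equivalently, the drawn item has the largest *score* $\theta_i+\log_\lambda q(z,i)$, where $\theta_i=\log_\lambda(w_i/E_i)$. The vector $\theta$ is independent of $z$, so it suffices to prove the bound for each fixed $\theta$.

Put $\theta_{ju\ell}=\max_\sigma\theta_{(j,u,\ell,\sigma)}$, and for $j\in[k]$ put

$$V_j=\max_\ell\,(\theta_{ju_j\ell}+b_{j\ell}).$$

Let $V_0$ be the largest score of an inactive item, or $-\infty$ if there is none. None of these numbers depends on $J$. The best score among active items with tag $j$ is within $1$ of $V_j$.

Say that a *near tie* occurs if two of $V_0,\dots,V_k$ differ by at most $2$. Without a near tie, the winner is either inactive for every $J$, or active with the same tag for every $J$. In both cases its reward averages to $\tau$ over $J$. It remains to show that a near tie has probability at most $\delta$.

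Define the nonempty lists

$$\mathcal L_j(u)=\{\ell:\ \theta_{ju\ell}\ge\max_{\ell'}\theta_{ju\ell'}-B\},$$

and consider three events.

$\mathcal E_1$: Among $V_0$ and the $kR$ numbers $\theta_{ju_j\ell}+b_{j\ell}$, some two differ by at most $2$ although they do not use the same variable $\beta_g$. Condition on the questions and on which pairs are boosted. For any two such numbers, one contains a uniform variable on $B$ consecutive integers that is independent of the other number. They are therefore this close with probability at most $5/B$. Hence $P(\mathcal E_1)\le5k^2R^2/B\le\delta/3$.

$\mathcal E_2$: For some $j$, the list $\mathcal L_j(u_j)$ has more than $D$ labels and none of them is boosted. We have $P(\mathcal E_2)\le k(1-\rho)^D\le\delta/3$.

$\mathcal E_3$: For some $j\ne j'$, the lists $\mathcal L_j(u_j)$ and $\mathcal L_{j'}(u_{j'})$ each have at most $D$ labels, and their images under $p_{u_jv}$ and $p_{u_{j'}v}$ intersect. Fix $j,j'$ and consider the following randomized strategies. The first prover returns a uniform member of $\mathcal L_j(u)$. The second draws $u'$ given $v$ and returns $p_{u'v}(\ell')$ for a uniform $\ell'\in\mathcal L_{j'}(u')$. They win with probability at least $D^{-2}$ times the probability of the event for $j,j'$. Since the value is at most $\eta$, we get $P(\mathcal E_3)\le k^2D^2\eta=\delta/3$.

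Suppose a near tie occurs outside $\mathcal E_1$. It then involves two tags $j,j'\ge1$ whose maximizing labels are unboosted and have the same projection.

Let $\ell$ be the maximizing label for $j$, and let $\theta^*=\max_{\ell'}\theta_{ju_j\ell'}$. Then

$$\theta^*+1\le V_j\le\theta_{ju_j\ell}+B\le\theta^*+B.$$

Hence $\ell\in\mathcal L_j(u_j)$. No member of this list is boosted, since that would give $V_j\ge\theta^*+B+1$. The same holds for $j'$. Outside $\mathcal E_2$ both lists therefore have at most $D$ labels, and so $\mathcal E_3$ occurs. A near tie thus implies $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$. ∎

Now suppose $\varphi$ is satisfiable. Fix a proper coloring, and apply a permutation of the three colors in each of the $d$ coordinates. This gives a *proper labeling* $\ell^*(u)$, for which $p_{uv}(\ell^*(u))$ depends only on $v$. If the $d$ permutations are independent and uniform, then

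$$\ell^*(u)\text{ is uniform on }[R]\text{ for each }u.\tag{2}$$

Let $C^\sigma=\{(j,u,\ell^*(u),\sigma):\text{all }j,u\}$.

For a set $C$ of items that has an active member in every test, the *ideal draw* picks an active member of $C$ with probability proportional to $q$.

**Lemma 3.** Let $C$ be such a set and let $W'\in\{W,2W\}$. Give the items weights $1+W'\mathbf 1_C$, except that extra items may have any positive weights up to $3W$. Then, for every $z$, the weighted draw is within TV $\delta$ of the ideal draw. Moreover, $F(w)\ge1-3\delta$ if $C=C^+$, and $F(w)\le3\delta$ if $C=C^-$.

*Proof.* Consider the sum $\sum_iw_iq(z,i)$. Active members of $C$ contribute at least $W$. Other active items contribute at most $2kR\Lambda$. Inactive items contribute at most $3Wm\xi\le1$. So the weighted draw is an active member of $C$ with probability at least $1-\delta$. Conditioned on this event, it is the ideal draw.

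Let $C=C^\sigma$. With probability at least $1-k\rho=1-\delta$, none of the $k$ pairs $(j,\ell^*(u_j))$ is boosted, and they all have the same offset. Tags in $J$ then have $\lambda^\sigma$ times the affinity of the others. Both $J$ and its complement are nonempty. Except with probability at most $k/\lambda=\delta$, the ideal reward is therefore $1$ for $\sigma=+1$ and $0$ for $\sigma=-1$. Adding the three errors proves the claim. ∎

## B Proof of Theorem 1

Use the construction with $\delta=\varepsilon/4$, no extra items, and $\xi=1/(3Wm)$. Define

$$Q(i)=\frac1m,\qquad Q(z\mid i)=\pi(z)\big(1-\delta+\delta M\,\mathbf 1[i\text{ is active in }z]\big),$$

$$Q(X=1\mid z,i)=\frac{q(z,i)}{2\Lambda},\qquad Q(Y=1\mid z,x,i)=r(z,i).$$

Each item is active with $\pi$-probability $1/M$, so $Q(\cdot\mid i)$ is a distribution. The graph is complete on $Z,X,I$, so $Q$ factorizes according to $\mathcal G$. The table is computable in polynomial time, and all cells $Q(z,x,i)$ are at least inverse polynomial.

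The law $P_w(i\mid z,X=1)$ is the weighted draw with $\xi$ replaced by the smaller number $\xi(1-\delta)/(1-\delta+\delta M)$. Lemmas 2 and 3 apply to this value, and we let $F$ refer to it. For every $w$ we have $P_w(z)\ge(1-\delta)\pi(z)$, and hence

$$|\mu_1(w)-F(w)|\le\delta.$$

Lemma 2 now gives part 1. Lemma 3, with $w=1+W\mathbf 1_{C^\pm}$, gives part 2.

For these two vectors, and for $w=1$, the total weight of the items with a given $(j,u)$ does not depend on $(j,u)$. In every test, the active items therefore carry exactly a $1/M$ fraction of the weight. It follows that

$$P_w(z)=\pi(z)=Q(z),\qquad P_w(I\text{ is active}\mid z)=\frac{1-\delta+\delta M}{M}\ge\delta.$$

Thus $\delta/(2\Lambda)\le P_w(X=1\mid z)\le1/2$. The selection probabilities from Lemma 1 are at least $1/(1+W)$. Take $c=\min\{\delta/(2\Lambda),\,1/(1+W)\}$. ∎

## C Proof of Theorem 2

Write $\gamma=\ln\Gamma$ and $w_i=e^{\theta_i}$, with $\theta\in[0,\gamma]^m$.

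**Upper bound.** For $t\in[0,1]$, let $p_t(z,i)=P_w(z)P_w(i\mid z,x)$ at $w=e^{t\theta}$. Then

$$\ln p_t(z,i)=\text{const}+t\theta_i+A_1(t)-A_2(t)-A_3(t),$$

where each $A$ has the form $\ln\sum_ja_je^{t\theta_j}$ with $a_j>0$. The first two derivatives of such a function are a mean and a variance of $\theta_j$. They lie in $[0,\gamma]$ and $[0,\gamma^2/4]$ respectively. Therefore

$$\frac{d^2}{dt^2}\mu_x(e^{t\theta})=\mathbb E_{p_t}\Big[r\cdot\big(((\ln p_t)')^2+(\ln p_t)''\big)\Big]\in\Big[-\frac{\gamma^2}2,\ \frac{17\gamma^2}4\Big].$$

So $\mu_x(e^\theta)$ minus its first-order expansion at $\theta=0$ lies in $[-\gamma^2/4,\,17\gamma^2/8]$.

The expansion is affine and can be optimized over the box one coordinate at a time. Padding its extremes by the error range gives valid bounds with excess at most $3\gamma^2$, which leaves room for numerical rounding. After intersecting with $[0,1]$, the excess is at most $\min\{1,3\gamma^2\}$. This is at most $12(1-1/\Gamma)^2$: for $\Gamma\le2$ use $\gamma\le2(1-1/\Gamma)$, and for $\Gamma>2$ use $1-1/\Gamma>1/2$.

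**Lower bound.** Given a graph on $m$ vertices, let $I$ be a uniform vertex under $Q$. Let $Z=(i,j)$ be an independent uniform edge with a uniform orientation. Give vertex $i$ affinity $\kappa=1/(2\Gamma)$, vertex $j$ affinity $1$, and every other vertex affinity $\xi$. Let $Q(X=1\mid Z,I)$ be half the affinity of $I$, and let $Y=\mathbf 1[I=i]$.

Up to an error of $\Gamma m\xi$, the reward $\mu_1$ is the average over edges of $g(\theta_i-\theta_j)$, where

$$g(y)=\frac12\left(\frac{\kappa e^y}{1+\kappa e^y}+\frac{\kappa e^{-y}}{1+\kappa e^{-y}}\right).$$

The logistic function is convex on the negative half-line, so $g$ is convex on $[-\gamma,\gamma]$. The average is therefore maximized at a vertex of the box. Its maximum is $g(0)+(g(\gamma)-g(0))\chi$, where $\chi$ is the largest fraction of edges in a cut. Direct calculation gives

$$g(\gamma)-g(0)=\frac{\kappa(1-\kappa)(\Gamma-1)^2}{2(1+\kappa)(1+\kappa\Gamma)(\Gamma+\kappa)}\ge\frac{(1-1/\Gamma)^2}{27}.$$

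Take a positive rational $c_1\le c_0/54$, and choose $\xi$ so that $\Gamma m\xi=c_1(1-1/\Gamma)^2$. A valid bound with excess at most $c_1(1-1/\Gamma)^2$ then determines $\chi$ to within $c_0$. Fact 3 completes the proof. ∎

## D Proof of Theorem 3

**Upper bound.** We adapt the grid approximation of quadratic forms on the simplex (Bomze and de Klerk 2002), in the sampling form of Nesterov (2003). A change of variables controls the denominator.

Let $u_i=P_w(i)$, $q_i=Q(x\mid i)$ and $A_{ji}=\sum_zQ(z\mid j)\,r(z,i)$. On $\mathcal G^-$ we have $I\perp Z\mid X$, so (1) becomes

$$\mu_x=\frac{\sum_{j,i}u_ju_iq_iA_{ji}}{\langle u,q\rangle}.\tag{3}$$

As $w$ varies, $u$ ranges over the interior of the simplex. Since $q>0$, the expression is continuous on the closed simplex, and $U_x$ is its maximum there.

Let $u$ be a maximizer, and let $\kappa$ be an integer power of two with $\kappa\le\langle u,q\rangle<2\kappa$. Put $\alpha_i=\kappa/(\kappa+q_i)$. For a probability vector $p$, define

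$$\mathrm{Num}(p)=\sum_{j,i}p_jp_i\,\alpha_j(1-\alpha_i)A_{ji},\qquad \mathrm{Den}(p)=\sum_{j,i}p_jp_i\,\alpha_j(1-\alpha_i)>0.$$

Their ratio is (3) evaluated at the vector proportional to $(p_i\alpha_i)_i$. It therefore never exceeds $U_x$.

For $p_i\propto u_i/\alpha_i$ the ratio equals $U_x$. For this $p$ we also have

$$\langle p,\alpha\rangle=\frac1{1+\langle u,q\rangle/\kappa}\in\Big[\frac13,\frac12\Big],$$

so $\mathrm{Den}(p)=\langle p,\alpha\rangle(1-\langle p,\alpha\rangle)\ge2/9$.

Let $\hat p$ be the empirical law of $h\ge2$ independent draws from $p$. Since $\mathbb E[\hat p_j\hat p_i]=(1-1/h)p_jp_i+\mathbf 1[i=j]\,p_i/h$, we get

$$\mathbb E\,\mathrm{Num}(\hat p)\ge\Big(1-\frac1h\Big)\mathrm{Num}(p),\qquad \mathbb E\,\mathrm{Den}(\hat p)\le\Big(1-\frac1h\Big)\mathrm{Den}(p)+\frac1{4h}.$$

Some outcome $\hat p$ has ratio at least the ratio of these expectations, which is at least $U_x-9/(8(h-1))$.

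The algorithm enumerates the $O(|Q|)$ possible values of $\kappa$ and the at most $m^h$ empirical laws. It returns the best ratio plus $9/(8(h-1))$. Taking $h=1+\lceil9/(8\varepsilon)\rceil$ gives the claim for $U_x$. Replacing $r$ by $1-r$ gives it for $L_x$.

**Lower bound.** Given a graph on $[m]$ and an integer $k$, let $\zeta=1/(32k)$. Generate $Q$ as follows.

- $I$ is a uniform vertex.
- With probability $1/2$, independently of $I$, set $X=0$. Otherwise $X$ is a copy of $I$, replaced with probability $\zeta$ by a uniform vertex.
- $Z$ is a copy of $X$, replaced with probability $\zeta$ by a uniform element of $\{0\}\cup[m]$.
- $Y=1$ exactly when $Z$ is a vertex adjacent to $I$.

This law is positive on $(Z,X,I)$ and factorizes according to $\mathcal G^-$. For arm $0$, the vector $q$ is constant, and each entry of $A$ is within $2\zeta$ of half the corresponding adjacency entry. By (3) and Fact 4,

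$$\Big|U_0-\frac12\Big(1-\frac1\omega\Big)\Big|\le2\zeta.$$

The values of $U_0$ for $\omega\ge2k$ and for $\omega\le k$ are thus separated by at least $1/(4k)-4\zeta=1/(8k)$. A valid bound with excess $\varepsilon=1/(10k)$ distinguishes the two cases. The second part of Fact 4 gives the running-time lower bound. ∎

## E Proof of Theorem 4

### E.1 Regret of UCB-PCB

The algorithm uses the index $\max\{\min\{U_a,UCB_a\},L_a\}$. Here $UCB_a=\hat\mu_a+\sqrt{2\ln(T^2)/N_a}$, where $N_a$ is the number of pulls so far, and $UCB_a=\infty$ before the first pull.

By Hoeffding's inequality and a union bound, $UCB_b\ge\mu_b$ throughout with probability at least $1-1/T$. On this event the index of $b$ is at least $\mu_b$, and every other index is at most $U_a<\mu_b$. The regret is therefore at most $T\cdot(1/T)=1$.

### E.2 The Offline Law

Put

$$n=K-1,\qquad\delta=\frac1{200T},\qquad N=200T^3,\qquad\Delta=\frac14\sqrt{\frac nT}.$$

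Then $32\delta\le\Delta\le1/4$.

Given formulas $\varphi_1,\dots,\varphi_n$, apply Appendix A to each with $\tau=1/2$ and $k=2$. For $a\in[n]$ and $c\in[N]$, let *block* $(a,c)$ be a copy of the items of $\varphi_a$. The values of $I$ are the items of all blocks. Let $m$ be their number, and let $\xi=1/(3Wm)$.

Let $Z=(c,z_1,\dots,z_n)$ consist of a uniform copy index and an independent test for each formula. An item is active if it lies in some block $(a,c)$ with the drawn index $c$ and is active in $z_a$. Its reward $r(Z,i)$ is then the one given by $z_a$. All other items have reward $1/2$. Let $q_a(Z,i)=q(z_a,i)$ for active items of block $(a,c)$, and let $q_a(Z,i)=\xi$ for all other items.

Under $Q$, let $I$ be uniform and independent of $Z$, and set

$$Q(X=a\mid Z,i)=\frac{\delta\,q_a(Z,i)}{n\Lambda}\quad\text{for }a\in[n].$$

Arm $0$ receives the remaining probability, which is at least $1-\delta$. Let $Y$ be Bernoulli with mean $r(Z,I)$. For fixed $K$ and $T$, this table is computable in polynomial time. The law of $Z$ is the same under every $P_w$.

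**Lemma 4.** We have $U_0\le1/2+\delta$. If $\varphi_a$ is unsatisfiable, then $U_a\le1/2+\delta$.

*Proof.* Under $do(a)$ with $a\ge1$, the law of $I$ given $Z$ is proportional to $w_iq_a(Z,i)$, and it depends only on $(c,z_a)$. For any item outside block $(a,c)$, the reward averages to $1/2$ over the other tests. Hence

$$\mu_a(w)=\frac1N\sum_{c=1}^NF_{a,c}(w),\tag{4}$$

where $F_{a,c}$ is the function $F$ of block $(a,c)$, with all other items treated as extra items. Lemma 2 gives the bound on $U_a$.

Under $do(0)$, the probability of item $i$ given $Z$ is at least $(1-\delta)w_i/\sum_jw_j$. So the law of $I$ is within TV $\delta$ of a law that does not depend on $Z$. Every item has $\mathbb E_Z\,r(Z,i)=1/2$, which gives the bound on $U_0$. ∎

### E.3 Hiding the Coloring

We draw the weights of a block in one of two ways.

- **Blank.** Draw $(j,\ell)$ uniformly from $[2]\times[R]$. Let $C=\{(j,u,\ell,+1):\text{all }u\}$, and use weights $1+2W\mathbf 1_C$.
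- **Solved.** This requires a satisfiable formula. Draw a proper labeling with uniform color permutations. Let $C=C^+$, and use weights $1+W\mathbf 1_C$.

The total weight of the block is the same nonrandom number in both cases. By (2), each item also has the same expected weight in both cases: $1+W/R$ for positive sign and $1$ for negative sign.

Under prior $\Pi_0$, all blocks are blank and independent. If $\varphi_b$ is satisfiable, prior $\Pi_b$ differs only in that each block $(b,c)$ is independently solved with probability $\Delta$. By Lemma 1, every resulting weight vector defines a model with the same offline law $Q$.

For each prior, define an auxiliary bandit, called $\nu_0$ or $\nu_b$, that redraws all weights from the prior before each pull. It then draws $Z$ as above. For an arm $a\ge1$, it takes $I$ to be the ideal draw from block $(a,c)$. For arm $0$, it draws $I$ in proportion to $w$. Finally it draws $Y$ with mean $r(Z,I)$. These are ordinary stochastic bandits with observations $(Z,I,Y)$. The bandit $\nu_0$ can be simulated in polynomial time without any coloring.

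**Lemma 5.** Draw $w$ once from either prior, and run any learner for $T$ rounds in the resulting model. Its transcript is within TV $0.01$ of its transcript in the corresponding auxiliary bandit.

*Proof.* First keep $w$ fixed, and replace each draw of $I$ by the draw used in the auxiliary bandit. By Lemma 3 and the proof of Lemma 4, this costs at most $T\delta$ in TV.

Each modified pull consults the weights of only one block. For arm $0$, we first choose the block in proportion to its total weight, which is nonrandom and equal across copies. So for every arm, the copy index of the consulted block is uniform and independent of the past. Two pulls share this index with probability at most $T^2/N=\delta$.

Generate each block's weights when it is first consulted. Until an index repeats, every pull sees freshly drawn weights, exactly as in the auxiliary bandit. The total distance is at most $(T+1)\delta\le0.01$. ∎

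**Lemma 6.** The bandits $\nu_0$ and $\nu_b$ agree on every arm except $b$. On arm $b$, the observation laws satisfy $\mathrm{KL}(\nu_0\,\|\,\nu_b)\le\Delta^2$.

*Proof.* Arms other than $0$ and $b$ consult only blank blocks. On arm $0$, item $i$ has probability $\mathbb E[w_i]/\sum_jw_j$, which is the same under both priors.

Consider arm $b$ and condition on $Z$. A blank block gives the uniform law on its $2R$ active items of positive sign. A solved block gives a law on the same items, and by (2) each has probability at most $1/R$. The density $f$ of the solved law relative to the blank law thus lies in $[0,2]$ and has mean $1$.

The laws of $Z$, and of $Y$ given $(Z,I)$, are the same in both bandits. Using $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, we obtain

$$\mathrm{KL}=-\mathbb E\ln\big(1+\Delta(f-1)\big)\le\Delta^2\,\mathbb E(f-1)^2\le\Delta^2.\qquad∎$$

From now on, $N_a$ is the number of pulls of arm $a$ in all $T$ rounds.

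**Lemma 7.** Suppose $\varphi_b$ is the only satisfiable formula and a learner has $\mathbb E_{\nu_0}N_b\le1.2\,T/n$. Then its regret is at least $\sqrt{nT}/100$ on some separated model with offline law $Q$.

*Proof.* By Lemma 6 and the chain rule, the KL divergence between the transcripts in $\nu_0$ and $\nu_b$ is at most $1.2\,T\Delta^2/n=0.075$. By Pinsker's inequality, their TV distance is at most $0.2$. Since $n\ge2$, Lemma 5 shows that in the real model with $w\sim\Pi_b$,

$$\mathbb E N_b\le(0.6+0.2+0.01)\,T=0.81\,T.$$

Call $w$ *good* if at least a $3\Delta/4$ fraction of the blocks $(b,c)$ are solved. By Chebyshev's inequality, this fails with probability at most $16/(\Delta N)\le0.02$.

The ideal draw from a blank block has mean reward $1/2$, because its tag is fixed. By Lemma 3, blank blocks therefore have $F_{b,c}\ge1/2-\delta$, and solved blocks have $F_{b,c}\ge1-3\delta$. For good $w$ and every $a\ne b$, equation (4) and Lemma 4 give

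$$\mu_b(w)-U_a\ge\frac{3\Delta}8-4\delta\ge\frac\Delta4.$$

So every good $w$ defines a separated model.

Finally, $\mathbb E\big[(T-N_b)\mathbf 1[w\text{ is good}]\big]\ge0.19\,T-0.02\,T=0.17\,T$. Some good $w$ therefore has regret at least $0.17\,T\Delta/4\ge\sqrt{nT}/100$. ∎

### E.4 Completing the Reduction

Suppose a polynomial-time learner has regret below $\sqrt{nT}/100$ on every separated model.

Given $n$ formulas, construct $Q$ and run the learner repeatedly on $\nu_0$. Polynomially many runs estimate every $\mathbb E_{\nu_0}N_a$ to within $0.1\,T/n$, with exponentially small failure probability. *Discard* the index $a\in[n]$ with the smallest estimate. The expectations sum to at most $T$, so this index has $\mathbb E_{\nu_0}N_a\le1.2\,T/n$. By Lemma 7, if exactly one formula is satisfiable, it is not the one discarded.

We finish with a pruning argument of the kind used for membership comparable sets (Ogihara 1995). Let $\psi$ have exactly one satisfying assignment. Maintain a list of distinct assignment prefixes of equal length, starting with the empty prefix.

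At each step, extend every prefix by both values of the next variable. While the list has at least $n$ entries, substitute $n$ of them into $\psi$ and discard one by the procedure above. At most one of these $n$ formulas is satisfiable, so with high probability the correct prefix always survives. The list never has more than $2n$ entries. At the end, test the remaining assignments.

This finds the satisfying assignment in randomized polynomial time. By Fact 2, NP = RP. ∎
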